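\documentclass[aps,pra,10pt,onecolumn,notitlepage,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,bbm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\id}{\mathbbm{1}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ev}[1]{\langle #1\rangle_s}

\begin{document}

\title{A short proof that $3$-design measurements are near-optimal\\ for multi-parameter quantum metrology}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
One measurement is rarely optimal for all parameters of a quantum state. Zhou and Chen showed that every $3$-design measurement nevertheless retains a constant fraction of the quantum Fisher information matrix of pure states and of approximately low-rank well-conditioned states. Their proof builds estimators from symmetric logarithmic derivatives, which for mixed states have to be truncated, recentered and bounded separately. Here we prove the whole theorem by completing a square and comparing two sums term by term. We replace the symmetric logarithmic derivative by the solution of $X+\rho X+X\rho=\dot\rho$, for which the second and third moments of the design reduce to the same trace. The argument reproduces the original constants for pure states and for unitary encodings, and it improves the constant in the general case. An example shows that the resulting bound is attained in every dimension $d$ and at every rank below $d$.
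\end{abstract}

\maketitle

\section{Introduction}

In quantum metrology, the precision offered by a measurement $M$ is described by its classical Fisher information matrix (CFIM) $I(M)$. This matrix never exceeds the quantum Fisher information matrix (QFIM) $J$ of the state~\cite{helstrom,bc}. With one unknown parameter, a measurement tailored to the state closes the gap. With several parameters there is in general no such measurement~\cite{gm}.

Zhou and Chen~\cite{zc} found that randomization often removes this conflict at the price of a constant factor. Their main theorem says that a measurement given by a $3$-design, such as a random Clifford measurement on qubits~\cite{webb,zhu3}, retains a dimension-independent fraction of $J$ on approximately low-rank well-conditioned states. They prove it in three stages, each with its own estimator: pure states, unitary encodings, and general encodings. The pure-state stage has since been shortened~\cite{yxz,ll}, and the mixed-state statement has been carried over to shallow circuits up to constants~\cite{cok}. We compare these arguments with ours in Sec.~\ref{sec:previous}.

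Here we give one short proof of all three stages. We first bound the CFIM of an arbitrary state from below (Theorem~\ref{thm:any}) and then compare that bound with $J$ (Theorem~\ref{thm:main}). The only outside fact used is the textbook formula for the moments of a Haar-random state. No estimator, classical shadow, matrix inverse or truncated operator appears. The constant that Ref.~\cite{zc} obtains for unitary encodings turns out to hold for all encodings (Table~\ref{tab:summary}).

The proof of the main theorem is complete at the end of Sec.~\ref{sec:low}. In the remaining sections we recover the result of Ref.~\cite{zc} on full-parameter mixed states and show that our bound can be attained.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\toprule
Family of states & Ref.~\cite{zc} & Theorem~\ref{thm:main} below\\
\midrule
Pure & $1/4$ (Theorem 1) & $1/4$\\
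Approximately low-rank, unitary encoding & $\mu c/(2\mu+2)$ (Theorem 2) & $\mu c/(2\mu+2)$\\
Approximately low-rank, any encoding & $\mu c^2/(2\mu c+5)$ (Theorem 3) & $\mu c/(2\mu+2)$\\
\bottomrule
\end{tabular}
\caption{The constant $\gamma$ in $I(M)\succeq\frac{d+2}{d+1}\gamma J$. The numbers $\mu$ and $c$ are those of Definition~\ref{def:low}.}
\label{tab:summary}
\end{table}

\section{Informal Overview}

The Fisher information $\sum_s \dot p_s^2/p_s$ is not a polynomial in the measurement vectors $\ket s$, so a design does not determine it. The standard remedy is the inequality
\[
\dot p_s^2/p_s\ \ge\ 2\dot p_s x_s-p_s x_s^2 ,
\]
which holds for any real $x_s$. If $x_s$ is proportional to $\bra sX\ket s$, the right-hand side has degree three in $\ket s\bra s$, and a $3$-design sums it exactly. What remains is to choose the observable $X$.

The customary choice is the symmetric logarithmic derivative (SLD), which solves $\rho X+X\rho=2\dot\rho$. It is adapted to the quadratic form $\Tr(\rho X^2)$. The third moment of a design, however, also contains $\Tr(X^2)$, which can be very large for an SLD when $\rho$ has small eigenvalues. Controlling this term accounts for most of the work in Ref.~\cite{zc}.

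We adapt $X$ to the design instead. The two terms enter the third moment in the combination $\Tr[X(X+\rho X+X\rho)]$, so we solve $X+\rho X+X\rho=\dot\rho$. This equation has no small denominators. It also disposes of the other terms of the third moment, which add up to $\Tr(X)\Tr(\dot\rho)=0$.

\section{Preliminaries}

\subsection{Multi-parameter estimation}

Let $\rho_\theta$ be a $d$-dimensional state that depends differentiably on $\theta$ in an open subset of $\mathbb R^m$. We work at one point, where $\rho:=\rho_\theta=\sum_{j=1}^d\lambda_j\ket{\psi_j}\bra{\psi_j}$.

An inequality between real symmetric matrices can be checked one direction at a time. We therefore fix an arbitrary $v\in\mathbb R^m$, write $K_v:=v^TKv$ for an $m\times m$ matrix $K$, and denote the derivative $\sum_iv_i\partial_i$ by a dot. Put $A:=\dot\rho$ and $A_{jk}:=\bra{\psi_j}A\ket{\psi_k}$. The CFIM of a positive operator-valued measure (POVM) $M=\{M_x\}_x$ and the QFIM are given by
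\begin{equation}
\label{eq:IJ}
I(M)_v=\sum_{x:\,\Tr(\rho M_x)>0}\frac{[\Tr(AM_x)]^2}{\Tr(\rho M_x)},
\qquad
J_v=\sum_{j,k:\,\lambda_j+\lambda_k>0}\frac{2|A_{jk}|^2}{\lambda_j+\lambda_k}.
\end{equation}
The trace of $\rho_\theta$ is constant, and a nonnegative function is stationary wherever it vanishes. Hence
\begin{equation}
\label{eq:basic}
\Tr A=0,\qquad\text{and}\qquad \bra uA\ket u=0\ \text{ whenever }\ \bra u\rho\ket u=0 .
\end{equation}

\subsection{Measurements given by $3$-designs}

Let $\bE$ denote the average over unit vectors $\ket s$ drawn with probabilities $q_s$, and write $\ev B:=\bra sB\ket s$. The ensemble is a $3$-design if $\bE[(\ket s\bra s)^{\otimes3}]$ equals the corresponding Haar average. Taking partial traces gives the same for lower tensor powers. The associated POVM is $M=\{dq_s\ket s\bra s\}_s$.

By Schur's lemma, the Haar average is the normalized projector onto the symmetric subspace (see, e.g., Ref.~\cite{harrow}). Thus
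\begin{equation}
\label{eq:haar}
\bE\big[(\ket s\bra s)^{\otimes n}\big]=\frac{\sum_{\pi\in S_n}P_\pi}{d(d+1)\cdots(d+n-1)},\qquad n\le3,
\end{equation}
where $P_\pi$ permutes the tensor factors. When this is traced against a tensor product of operators, each permutation contributes a product of traces, one for each of its cycles.

\subsection{Previous results}
\label{sec:previous}

Zhou and Chen~\cite{zc} construct locally unbiased estimators from classical shadows~\cite{hkp}, compute their covariance, and apply the Cram\'er--Rao bound. For pure states they use the SLDs. For unitary encodings they delete a block of each SLD. For general encodings they also add a multiple of a projector to restore unbiasedness, and a separate appendix bounds the Gram matrix of the modified operators.

The shortest proofs we know for pure states use the shadow estimate of $\dot\rho$ as a test function in the Cauchy--Schwarz inequality. See Yang, Xiao and Zhu~\cite[Sec.~III\,A]{yxz}, who recover the constant $(d+2)/[4(d+1)]$ from the shadow variance, and Li and Liu~\cite[Result~7]{ll}. Reference~\cite{yxz} also proves that this constant is sharp. Cho, Oh and Kim~\cite{cok} treat mixed states through a state-independent Hilbert--Schmidt bound on the shadow variance. Such a bound covers more ensembles but gives up the constants. For example, the $3$-design variance bound $3\Tr(O^2)$ of Ref.~\cite{hkp} leads to $1/6$ for pure states, in place of $1/4$.

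Our proof shares two ingredients with these works. Bounding Fisher information with a test function is the classical Cram\'er--Rao argument, and the expansion of the third moment is the one behind the shadow variance~\cite{hkp}. The new ingredient is the choice of $X$. For a pure state our $X$ is $\dot\rho/2$, and the calculation becomes the known one with the shadows left out. The simplification is that this one calculation now serves for every state, so that the full theorem requires no further construction.

\section{Arbitrary states}

We begin with a bound that makes no assumption on the spectrum. Let $G$ be the real symmetric $m\times m$ matrix defined by
\begin{equation}
\label{eq:G}
G_v=\sum_{j,k=1}^d\frac{|A_{jk}|^2}{1+\lambda_j+\lambda_k}.
\end{equation}

\begin{theorem}
\label{thm:any}
Every $3$-design measurement $M$ and every parameterized state satisfy
\[
I(M)\succeq\frac{d+2}{d+1}\,G .
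\]
\end{theorem}

\begin{proof}
Let $X$ be the Hermitian operator with entries $X_{jk}=A_{jk}/(1+\lambda_j+\lambda_k)$. Then $X+\rho X+X\rho=A$ and $\Tr(AX)=G_v$. Using Eq.~\eqref{eq:haar} and $\Tr A=0$, we find
\begin{align}
d(d+1)\,\bE\big[\ev A\ev X\big]&=\Tr A\,\Tr X+\Tr(AX)=G_v,\label{eq:two}\\[2pt]
d(d+1)(d+2)\,\bE\big[\ev\rho\ev X^2\big]
&=\underbrace{\big(\Tr X+2\Tr(\rho X)\big)}_{\Tr A}\Tr X+\underbrace{\Tr(X^2)+2\Tr(\rho X^2)}_{\Tr(AX)}=G_v.\label{eq:three}
\end{align}
Outcomes with $\ev\rho=0$ contribute to neither average, by Eq.~\eqref{eq:basic}, so we may omit them as in Eq.~\eqref{eq:IJ}. For the other outcomes we use $a^2/b\ge2ax-bx^2$, valid for $b>0$, with $x=(d+2)\ev X$. This gives
\[
I(M)_v=d\,\bE\bigg[\frac{\ev A^2}{\ev\rho}\bigg]
\ \ge\ 2d(d+2)\,\bE\big[\ev A\ev X\big]-d(d+2)^2\,\bE\big[\ev\rho\ev X^2\big]
=\frac{d+2}{d+1}\,G_v.\qedhere
\]
\end{proof}

\section{Pure and approximately low-rank states}
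\label{sec:low}

We now turn to the class of states introduced in Ref.~\cite{zc}.

\begin{definition}[Approximately low-rank well-conditioned state]
\label{def:low}
Let $\mu,c\in(0,1]$, and suppose that some eigenvalue of $\rho$ is at least $\mu$. Set
\[
\Pi_\perp=\sum_{j:\,\lambda_j<\mu}\ket{\psi_j}\bra{\psi_j},\qquad p=\Tr(\rho_\theta\Pi_\perp).
\]
Let $J^\perp$ be the QFIM of $\sigma_\theta=\Pi_\perp\rho_\theta\Pi_\perp/p$, and let $J^p_v=\dot p^2/[p(1-p)]$. Both are taken to be zero if $p=0$. The state is $(\mu,c)$-approximately low-rank well-conditioned if\,\footnote{The projector is held fixed when differentiating, which agrees with the way $J^\perp$ is evaluated in Ref.~\cite{zc}. Letting it move with $\theta$ gives a stronger hypothesis, so that reading is covered too. Indeed, $\dot\Pi_\perp$ is block off-diagonal while $\rho$ is block diagonal, so $\dot p$ and $\Pi_\perp\dot\sigma\Pi_\perp$ are unchanged and $J^\perp_v$ only gains nonnegative terms. Requiring $c\le1$ loses nothing, since $c>1$ would force $J=0$.}
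\[
J-pJ^\perp-J^p\succeq cJ .
\]
\end{definition}

In words, the small eigenvalues do not hold too much of the information. A pure state satisfies the definition with $\mu=c=1$.

\begin{theorem}[Main theorem]
\label{thm:main}
Every $3$-design measurement $M$ and every $(\mu,c)$-approximately low-rank well-conditioned state, with any number of parameters, satisfy
\begin{equation}
\label{eq:main}
I(M)\succeq\frac{d+2}{d+1}\cdot\frac{\mu c}{2\mu+2}\,J .
\end{equation}
In particular, $I(M)\succeq\frac{d+2}{4(d+1)}J\succeq\frac14J$ for pure states.
\end{theorem}

\begin{proof}
Split the sum in Eq.~\eqref{eq:IJ} as $J_v=S+T$, where $T$ collects the terms with both $\lambda_j<\mu$ and $\lambda_k<\mu$. Every term of $S$ has $\lambda_j+\lambda_k\ge\mu$, and therefore $1+\lambda_j+\lambda_k\le(1+1/\mu)(\lambda_j+\lambda_k)$. Comparing with Eq.~\eqref{eq:G} term by term,
\[
G_v\ge\frac{\mu}{2\mu+2}\,S .
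\]
By Theorem~\ref{thm:any}, it remains to check that $S\ge cJ_v$. This is clear if $p=0$, because then $T=0$. If $p>0$, the state $\sigma$ has eigenvalues $\lambda_j/p$ on the range of $\Pi_\perp$, where $p\,\dot\sigma_{jk}=A_{jk}-\delta_{jk}\lambda_j\dot p/p$. Hence
\[
pJ^\perp_v=\sum_{\substack{\lambda_j,\lambda_k<\mu\\ \lambda_j+\lambda_k>0}}\frac{2\,|A_{jk}-\delta_{jk}\lambda_j\dot p/p|^2}{\lambda_j+\lambda_k}
=T-\frac{2\dot p^2}{p}+\frac{\dot p^2}{p}\ \ge\ T-J^p_v .
\]
Here we used $\sum_{0<\lambda_j<\mu}\lambda_j=p$ and, by Eq.~\eqref{eq:basic}, $\sum_{0<\lambda_j<\mu}A_{jj}=\dot p$. It follows that $S=J_v-T\ge J_v-pJ_v^\perp-J_v^p\ge cJ_v$.
\end{proof}

Theorem~\ref{thm:main} contains Theorems 1--3 of Ref.~\cite{zc}. The first is the pure-state case. The second is Eq.~\eqref{eq:main} under the additional assumption that the eigenvalues have zero derivative. The third has the constant $\mu c^2/(2\mu c+5)=\mu c/(2\mu+5/c)$, which is smaller than $\mu c/(2\mu+2)$. The dependence on $c$ is thus improved from quadratic to linear.

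The proof needs no estimator, but it supplies one when $J\succ0$, in which case also $G\succ0$. Let $X_i$ solve $X_i+\rho X_i+X_i\rho=\partial_i\rho$ at the working point $\theta^0$. Put $y_i(s)=(d+1)\ev{X_i}$, and let $\bar y$ be the mean of $y(s)$ over the measurement outcomes at $\theta^0$. By Eq.~\eqref{eq:haar}, the mean of $y_j$ has derivative $\Tr(X_j\partial_i\rho)=G_{ij}$ with respect to $\theta_i$. By Eq.~\eqref{eq:three}, the matrix of second moments of $y$ is $\frac{d+1}{d+2}G$. So $\hat\theta(s)=\theta^0+G^{-1}(y(s)-\bar y)$ is locally unbiased, with covariance at most $\frac{d+1}{d+2}G^{-1}$.

\section{Full-parameter mixed states}

For states of large rank, no single-copy measurement need come close to $J$. Assuming $J\succ0$, Ref.~\cite{zc} calls $M$ \emph{weakly near-optimal}, with constants $c_1,c_2>0$, if
\begin{equation}
\label{eq:weak}
\Tr\big(JI(M)^{-1}\big)\le c_1\inf_{\tilde M}\Tr\big(JI(\tilde M)^{-1}\big),
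\qquad
I(M)\succeq c_2\,\frac{\Tr(J^{-1}I(M))}{m}\,J ,
\end{equation}
where $\tilde M$ runs over single-copy POVMs. For completeness we derive Theorem 4 of that paper as well.

\begin{theorem}
Let $\rho$ have rank $r$ and support projector $\Pi$, and let $\kappa$ be the ratio of its largest to its smallest nonzero eigenvalue. Suppose that $J\succ0$ and that one of the following holds:
\begin{enumerate}
\item[(1)] $m=r(2d-r)-1$;
\item[(2)] $m=r^2-1$, and $\Pi(\partial_i\rho)\Pi=\partial_i\rho$ for all $i$;
\item[(3)] $m=2r(d-r)$, and $\Pi(\partial_i\rho)\Pi=0$ for all $i$.
\end{enumerate}
Then every $3$-design measurement is weakly near-optimal with $c_1=8\kappa$ and $c_2=1/(8\kappa)$.
\end{theorem}

As in Ref.~\cite{zc}, we match the lower bound with an upper bound of Gill--Massar type~\cite{gm}. We obtain the latter from Bessel's inequality, in a variant of Zhu's short proof~\cite{zhugm}.

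\begin{proof}
Both conditions in Eq.~\eqref{eq:weak} are invariant under linear changes of parameters, so we take $J=\id$. Theorem~\ref{thm:main} with $\mu=1/(r\kappa)$ and $c=1$ gives
\begin{equation}
\label{eq:floor}
I(M)\succeq\frac{\id}{4r\kappa}.
\end{equation}

Let $L_i$ be the SLD, with entries $2(\partial_i\rho)_{jk}/(\lambda_j+\lambda_k)$, taken to be zero when $\lambda_j=\lambda_k=0$. By Eq.~\eqref{eq:basic}, $\partial_i\rho=(L_i\rho+\rho L_i)/2$. Since $J=\id$, the operators $L_i\sqrt\rho$ are orthonormal for the inner product $\mathrm{Re}\Tr(B^\dagger C)$.

Let $Q=\id$, $\Pi$ or $\id-\Pi$ in case (1), (2) or (3), respectively. In each case $QL_i\sqrt\rho=L_i\sqrt\rho$ and $r\Tr Q\le m+1\le2m$. If $E$ is an element of any POVM $\tilde M$, then $\Tr(E\,\partial_i\rho)$ is the inner product of $QE\sqrt\rho$ with $L_i\sqrt\rho$. Bessel's inequality and submultiplicativity of the Hilbert--Schmidt norm give
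\[
\sum_i[\Tr(E\,\partial_i\rho)]^2\le\|QE\sqrt\rho\|_2^2\le\|Q\sqrt E\|_2^2\,\|\sqrt E\sqrt\rho\|_2^2=\Tr(QE)\Tr(\rho E).
\]
Dividing by $\Tr(\rho E)$ where it is nonzero and summing, we get $\Tr I(\tilde M)\le\Tr Q\le2m/r$.

Taking $\tilde M=M$ and using Eq.~\eqref{eq:floor} proves the second condition in Eq.~\eqref{eq:weak}. For the first, the Cauchy--Schwarz inequality gives $\Tr(I(\tilde M)^{-1})\ge m^2/\Tr I(\tilde M)\ge mr/2$, while Eq.~\eqref{eq:floor} gives $\Tr(I(M)^{-1})\le4\kappa mr$.
\end{proof}

\section{Example: attaining the bound}

We show that Eq.~\eqref{eq:main} can hold with equality for $c=1$ and $\mu=1/r$, whenever $1\le r<d$. For $r=1$ this was first proved in Ref.~\cite{yxz}.

Fix a projector $\Pi$ of rank $r$. A Haar-random unit vector can be written as $\ket s=\sqrt t\,\ket u+\sqrt{1-t}\,\ket{u'}$ with independent $u$, $u'$ and $t$. Here $u$ and $u'$ are uniform unit vectors in the ranges of $\Pi$ and $\id-\Pi$, and $t$ has the distribution $\mathrm{Beta}(r,d-r)$. Averaging $(\ket s\bra s)^{\otimes3}$ over the phase of $u$ leaves a cubic polynomial in $t$. We therefore still have a $3$-design after replacing the distribution of $t$ by any other on $[0,1]$ with the same first three moments.

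We use the Gauss--Lobatto rule with nodes $0$, $t_*=(r+1)/(d+2)$ and $1$. Its weights are the means of the three quadratic Lagrange polynomials,
\[
w_0=\frac{(d-r)(d-r+1)}{d(d+1)(r+1)},\qquad
w_*=\frac{r(d-r)(d+2)^2}{d(d+1)(r+1)(d-r+1)},\qquad
w_1=\frac{r(r+1)}{d(d+1)(d-r+1)} .
\]
They are positive, and by construction they reproduce the mean of every quadratic. They also reproduce the mean of the cubic $t(1-t)(t-t_*)$, which is zero because $t_*$ is the mean of $\mathrm{Beta}(r+1,d-r+1)$. We thus have a $3$-design with $\ev\Pi\in\{0,t_*,1\}$ for all $s$. By Carath\'eodory's theorem it can be taken finite.

Now let $\rho_\theta=U_\theta\Pi U_\theta^\dagger/r$, where $U_\theta$ is unitary and equals $\id$ at the working point. Then $A$ is block off-diagonal with respect to $\Pi$, so $J_v=2r\Tr(A^2)$. Moreover, $\ev A=0$ unless $\ev\Pi=t_*$, in which case $\ev\rho=t_*/r$. Hence
\[
I(M)_v=\frac{rd}{t_*}\,\bE\big[\ev A^2\big]=\frac{r\Tr(A^2)}{t_*(d+1)}=\frac{d+2}{d+1}\cdot\frac{J_v}{2r+2},
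\]
which is equality in Eq.~\eqref{eq:main}.

\section{Conclusions and outlook}

We have derived the near-optimality theorem of Zhou and Chen from one inequality that holds for all states. In it, the denominators $\lambda_j+\lambda_k$ of the QFIM are replaced by $1+\lambda_j+\lambda_k$. The assumptions on rank and conditioning are needed only to compare these two denominators.

Our example concerns a specially built design with $c=1$, and we have not determined the best constant for $c<1$. Particular designs can also do better. Random Clifford measurements retain one third of the QFIM of every pure state~\cite{yxz,ll}, and it would be interesting to find the corresponding improvement of Theorem~\ref{thm:any} for mixed states.

\begin{thebibliography}{99}
\bibitem{helstrom} C.~W. Helstrom, \emph{Quantum Detection and Estimation Theory} (Academic Press, 1976).
\bibitem{bc} S.~L. Braunstein and C.~M. Caves, Statistical distance and the geometry of quantum states, Phys. Rev. Lett. \textbf{72}, 3439 (1994).
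\bibitem{gm} R.~D. Gill and S. Massar, State estimation for large ensembles, Phys. Rev. A \textbf{61}, 042312 (2000).
\bibitem{zc} S. Zhou and S. Chen, Randomized measurements for multi-parameter quantum metrology, arXiv:2502.03536.
\bibitem{webb} Z. Webb, The Clifford group forms a unitary 3-design, Quantum Inf. Comput. \textbf{16}, 1379 (2016).
\bibitem{zhu3} H. Zhu, Multiqubit Clifford groups are unitary 3-designs, Phys. Rev. A \textbf{96}, 062336 (2017).
\bibitem{yxz} Z. Yang, B. Xiao, and H. Zhu, Sharp uniform Fisher information bounds from projective designs, arXiv:2611.17288.
\bibitem{ll} W. Li and J. Liu, The exact information cost of randomized measurements in quantum metrology, arXiv:2611.00599.
\bibitem{cok} G. Cho, C. Oh, and D. Kim, Quantum state learning beyond approximate unitary designs, arXiv:2609.39994.
\bibitem{harrow} A.~W. Harrow, The church of the symmetric subspace, arXiv:1308.6595.
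\bibitem{hkp} H.-Y. Huang, R. Kueng, and J. Preskill, Predicting many properties of a quantum system from very few measurements, Nat. Phys. \textbf{16}, 1050 (2020).
\bibitem{zhugm} H. Zhu, Information complementarity: A new paradigm for decoding quantum incompatibility, Sci. Rep. \textbf{5}, 14317 (2015), arXiv:1406.6898.
\end{thebibliography}

\end{document}
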